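# The Battery Cost of Unbiased Client Scheduling in Federated Edge Learning: A log log T Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many federated learning (FL) schedulers sample devices at random, reweight the updates to remove bias, and enforce energy budgets only on average. The LROA algorithm of Gao et al. is one of them. We determine how large a battery such a scheduler needs to last $T$ rounds when each budget arrives as a constant recharge. Suppose that fading is i.i.d. over time and clipped away from zero, with enough mass near the worst gain. Suppose also that the budgets together pay for more than one participation per round on the worst channels. Then device $n$ needs capacity $\sigma_n\log_2\log_2T+O(1)$, where $\sigma_n$ is the net drain of its cheapest participation on its worst channel. The lower bound covers every scheduler with a finite objective value, and every protocol that tracks the sum of adaptively chosen bounded updates with mean-square error $O(T)$. A new scheduler, which solves LROA's per-round problem exactly, attains the bound for all devices at once and keeps LROA's optimality gap. LROA itself can need capacity of order $\sqrt T$. Under a nondegeneracy condition, extra capacity $r$ reduces the best gap to $\Theta(r^{-2})$. For independent devices and strictly feasible budgets, we also show that tighter budgets raise the capacity to $\Theta(\log T)$, and that unclipped fading of diversity order $m\ge1$ makes it polynomial with exponent $1/(2m)$.

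## I. Introduction

Edge devices in FL run on batteries, so the server must ration their participation. Gao et al. [1] do this by choosing sampling probabilities, CPU frequencies and transmit powers in every round. Their objective adds a latency term to the variance term $\sum_n w_n^2/q_n^t$ of their convergence bound. Their algorithm, LROA, comes within $C/V$ of the optimum and uses virtual queues to enforce average energy budgets.

These queues record *expected* energy, whereas a battery is drained by the draws that actually occur. The two can drift apart by order $\sqrt T$. Refusing to sample a depleted device does not solve the problem, because $q_n^t=0$ biases the aggregate and makes the objective infinite. It is therefore unclear how far the energy guarantee of [1] can be strengthened without giving up its cost guarantee.

The answer comes from a squaring effect. Suppose that a device spends a fraction $d$ of the rounds at some depth of discharge. To keep the average of $1/q_n^t$ bounded, the server must sample it there with probability of order $d$ or more. The device then spends a fraction of order $d^2$ one participation deeper. After about $\log_2\log_2T$ squarings the fraction falls below $1/T$. We prove that no aggregation rule for general bounded updates avoids this effect, and that a scheduler can be built to lose nothing more.

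Our contributions are the following.

- **Lower bound.** Under clipped fading with a mild edge condition, any protocol that tracks adaptively chosen bounded updates with mean-square error $O(T)$ needs capacity $\sigma_n\log_2\log_2T-O(1)$ (Theorem 1). This includes every finite-cost scheduler for the problem of [1].
- **Matching scheduler.** If the budgets also pay for more than one worst-case participation per round, one scheduler attains this bound for all devices with gap $C/(2V)$ (Theorem 2). It needs the channel range but not the channel law. Like the analysis in [1], it assumes exact per-round minimization.
- **Trade-off.** Under a further nondegeneracy condition, capacity $r$ beyond this term gives an optimal gap of $\Theta(r^{-2})$. The constant is exact when one budget binds (Theorem 3).
- **Other regimes.** For independent devices and strictly feasible budgets, we find the growth rate when the budgets are tighter or the fading is not clipped (Theorem 4).

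## II. Related Works

Lyapunov scheduling [2] with inverse-probability weights is used in [1] and by Perazzone et al. [3]. Both constrain average consumption only. Güler and Yener [4] train with unit batteries by drawing one participation time per recharge period. Their weights are unbiased marginally, but not conditionally on earlier draws as in [1]. For updates that may react to earlier draws, Theorem 1 rules out $O(T)$ tracking error with such a battery.

In energy-harvesting networks, Huang and Neely [5] obtain gap $O(1/V)$ with capacity $O(V)$. Srivastava and Koksal [6] obtain gap of order $(\log R/R)^2$ with capacity $R$ and polynomially rare outages. In both models a node can stay silent at bounded cost, which is not true here.

The inverse-square trade-off between cost and buffer size is due to Berry and Gallager [7], and Neely [8] attains it for several queues up to a logarithm. The tangent function in our Appendix D is the classical solution for quadratic-cost drift control of Brownian motion in an interval (cf. [9]). What Theorem 3 adds is that this term and the iterated-logarithm term are additive.

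Squaring recursions also give the iterated logarithms in two-choice load balancing [10] and batched bandits [11]. Hiding a bias in unobserved rounds is the standard argument in label-efficient prediction [12]. We borrow both ideas. To our knowledge, the resulting battery law and the scheduler that attains it are new.

## III. System Modeling

Throughout, $\log=\log_2$.

### A. FL with Client Sampling

We use the model of [1]. There are $N\ge2$ devices with weights $w_n>0$ summing to one. The vectors $h^t$ of channel gains are i.i.d. over rounds.

After seeing $h^t$, the server picks an action $a^t=(q^t,f^t,p^t)$. Here $q^t$ is a positive probability vector, and the frequencies and powers lie in compact positive intervals. The server draws $n_1,\dots,n_K$ independently from $q^t$ and adds

$$\sum_{k=1}^K\frac{w_{n_k}}{Kq^t_{n_k}}\,u^t_{n_k}\tag{1}$$

to the model, where $u_n^t$ is the update that device $n$ would send. We normalize so that $\|u_n^t\|\le1$.

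### B. Time and Energy Consumption

For constants $k_{1,n}\ge0$ and $k_{2,n},k_3,k_{4,n}>0$, a selected device uses time and energy

$$\mathcal T_n=k_{1,n}+\frac{k_{2,n}}{f_n}+\frac{k_3}{\log(1+h_np_n/N_0)},\qquad \mathcal E_n=k_{4,n}f_n^2+\frac{k_3p_n}{\log(1+h_np_n/N_0)}.\tag{2}$$

Its budget is $\bar{\mathcal E}_n>0$ per round. Let $\underline{\mathcal E}_n(h)=\min_{f,p}\mathcal E_n$, and define

$$\mathcal E_n^*=\operatorname{ess\,sup}\underline{\mathcal E}_n(h),\qquad \sigma_n=(\mathcal E_n^*-\bar{\mathcal E}_n)_+,\qquad \Lambda=\sum_n\frac{\bar{\mathcal E}_n}{\mathcal E_n^*}.$$

Thus $\Lambda$ is the number of worst-channel participations per round that the budgets can pay for.

### C. Battery Deficit

Let $I_n^t$ indicate that device $n$ is selected in round $t$. Put

$$X_n^t=I_n^t\mathcal E_n^t-\bar{\mathcal E}_n,\qquad Z_n^{t+1}=(Z_n^t+X_n^t)_+,\qquad Z_n^0=0,\qquad \hat Z_n^T=\max_{t\le T}Z_n^t .$$

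An initially full battery of capacity $R$, recharged by $\bar{\mathcal E}_n$ per round, lasts $T$ rounds exactly when $\hat Z_n^T\le R$.

## IV. Aggregation Error Analysis

**Assumption 1 (Clipped fading).** All gains are at least some $h_{\min}>0$. There is $\rho\in(0,1]$ such that, whenever $\sigma_n>0$,
$$\mathbb P\big(\underline{\mathcal E}_n(h)\ge\mathcal E_n^*-2^{-j}\sigma_n\big)\ge\rho^j\qquad\text{for all } j\ge1 .$$

This holds for finite-state channels with positive gains and for the truncated exponential gains of [1]. Under it, we fix upper bounds $\bar{\mathcal T}$ on every $\mathcal T_n$, and $U$ on every $\mathcal E_n$ and $\bar{\mathcal E}_n$.

The lower bound allows much more than rule (1). A *protocol* sees $h^t$, selects any set of devices and their resources, and receives the selected updates. It may randomize and use everything it has seen. After $T$ rounds it outputs an estimate $\hat S$ of $S=\sum_{t<T}\sum_nw_nu_n^t$.

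An *update process* generates $u_n^t$ in the unit ball from the past, the current channel and its own randomness, without seeing the current selection. The *risk* of a protocol is the supremum of $\mathbb E\|\hat S-S\|^2$ over update processes.

**Theorem 1 (Battery lower bound).** *Let Assumption 1 hold, and let $\sigma_n>0$, $T\ge2$, $R,x\ge0$ and $\alpha\in(0,1]$. Put $\tau=\min\{T,\inf\{t:Z_n^t>R\}\}$. Suppose that a protocol has risk at most $Mw_n^2T$ with $M\ge1$, and that under every update process*
$$\mathbb E\,\#\{t<\tau:Z_n^t\ge x\}\ge\alpha T.$$
*Then, with $\Gamma=2^{10}M/(\alpha\rho^2)$,*
$$R\ge x+\sigma_n\big(\log\log T-\log\log\Gamma-4\big).\tag{3}$$
*In particular, (3) holds with $x=0$ if $\mathbb P(\hat Z_n^T\le R)\ge\alpha$ under every update process.*

*Proof.* See Appendix A. ∎

The hard updates react to the battery and the channel. Theorem 1 therefore limits aggregation rules that, like (1), work for all bounded updates. It is not a lower bound for minimizing a fixed smooth loss.

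## V. Problem Formulation

A *scheduler* chooses $a^t$, possibly at random, from the channels seen so far and the earlier draws. For $\lambda>0$, the round cost is
$$c(h,a)=\sum_n\big(q_n\mathcal T_n+\lambda w_n^2/q_n\big),$$
and we write $c^t=c(h^t,a^t)$. The problem of [1] is

$$\textbf{P1:}\quad\min\ J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ec^t\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EX_n^t\le0\ \ \text{for all } n.$$

Let $J^*$ be its optimal value.

The errors of (1) are martingale differences with conditional variance at most $K^{-1}\sum_nw_n^2/q_n^t$. A scheduler combined with (1) is therefore a protocol with

$$\text{risk}\le\frac1{\lambda K}\sum_{t<T}\mathbb Ec^t.\tag{4}$$

Its deficits do not depend on the updates, so Theorem 1 gives the following for any training data.

**Corollary 1.** *Let Assumption 1 hold and $\sigma_n>0$. For every scheduler with $J<\infty$ and every $\alpha\in(0,1)$, there is a constant $c_\alpha$ such that*
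$$\mathbb P\big(\hat Z_n^T\le\sigma_n\log\log T-c_\alpha\big)<\alpha\qquad\text{for all }T\ge2.$$

## VI. Battery-Efficient Online Control Policy

### A. The Lyapunov-Based Approach

Let $e_n(h,a)$ and $s_n(h,a)$ be the conditional mean and second moment of $X_n$. For prices $\mu\ge0$, define

$$D(\mu)=\mathbb E\min_a\big[c(h,a)+\mu\cdot e(h,a)\big].\tag{5}$$

Let $\bar s_n(\mu)$ be the mean of $s_n$ under a fixed measurable choice of minimizer. The function $D$ is concave. Every scheduler has $\mathbb E[c^t+\mu\cdot X^t]\ge D(\mu)$, so $D(\mu)\le J^*$.

LROA uses the minimizer in (5) with $\mu=Q^t/V$, where $Q_n^{t+1}=(Q_n^t+e_n(h^t,a^t))_+$. We price the realized deficit $Z^t$ instead, and add a recovery phase for large deficits.

### B. The Recovery Phase

Some device must be selected in every round, even when all batteries are low. The next assumption makes this affordable.

**Assumption 2 (Sustainable budgets).** $\Lambda>1$.

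We use Tijdeman's theorem [13]: for every probability vector $\xi$, there is a sequence $i_1,i_2,\dots$ such that, for all $n$ and $\ell$, the number of occurrences of $n$ among the first $\ell$ terms differs from $\ell\xi_n$ by less than one. Apply it with $\xi_n=\bar{\mathcal E}_n/(\Lambda\mathcal E_n^*)$, and set

$$L=\Big\lceil\frac{3U}{(1-1/\Lambda)\min_n\bar{\mathcal E}_n}\Big\rceil,\qquad \eta_k=\frac{2^{-1-2^k}}{(k+1)LKN},\qquad H=48KNL^2(\bar{\mathcal T}+\lambda).$$

A threshold $b\ge3U$ and functions $g_n:\mathbb R\to[0,\infty)$ are *admissible* if each $g_n$ is nondecreasing, Lipschitz, zero on $(-\infty,2U]$, and at least $H/U$ on $[b-U,\infty)$.

> **Algorithm 1.** Repeat the following.
>
> *Regular round.* If all $Z_n^t\le b$, play the minimizer in (5) with $\mu_n=g_n(Z_n^t)$.
>
> *Recovery phase.* Otherwise set $k=\ell=0$. While $\ell<(k+1)L$, play one round as follows.
> 1. Use the energy-minimizing frequencies and powers.
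> 2. Give probability $\eta_k$ to each device other than $i_{\ell+1}$, and the rest to $i_{\ell+1}$.
> 3. If all $K$ draws equal $i_{\ell+1}$, increase $\ell$ by one (a *step*). Otherwise increase $k$ by one (a *miss*).

Each miss roughly squares the chance of another. The cost $1/\eta_k$ is then offset by the probability of ever paying it.

**Lemma 1.** *Under Assumptions 1 and 2, a phase that starts at deficits $z$ satisfies the following, conditionally on the past.*

1. *It has at least $k$ misses with probability at most $2^{1-k-2^k}$.*
2. *Its expected total cost is at most $H$.*
3. *If it has $k$ misses in total, then $Z_n\le z_n+2U+k\sigma_n$ throughout, and $Z_n\le\max\{z_n-U,2U\}$ at its end.*

*Proof.* See Appendix B. ∎

### C. Performance Analysis

Say that a scheduler has *offset at most $r$* if, almost surely,
$$\limsup_{t\to\infty}\,(Z_n^t-\sigma_n\log\log t)\le r\qquad\text{for all }n.$$
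Under Assumption 1 such a scheduler is feasible for P1. Indeed $\sum_{t<T}X_n^t\le Z_n^T$, and $Z_n^T/T$ is bounded and tends to zero.

Let $\kappa_n(z)$ be the Lipschitz constant of $g_n$ on $[z-U,z+U]$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $b,g$ be admissible. Suppose that, for some $\delta\ge0$,*
$$D(g(z))+\tfrac12\sum_n\kappa_n(z_n)\,\bar s_n(g(z))\le J^*+\delta\qquad\text{for all }z\in[0,b]^N.\tag{6}$$
*Then Algorithm 1 has $\frac1T\sum_{t<T}\mathbb Ec^t\le J^*+\delta$ for all $T$, and its offset is at most $b+4U$. For $T\ge2$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$\hat Z_n^T\le b+3U+\sigma_n\log\log(T/\epsilon)\qquad\text{for all }n.$$

*Proof.* See Appendix C. ∎

Let $C=\sum_n[(\sup\mathcal E_n)^2+\bar{\mathcal E}_n^2]$, which is at most the constant of [1, Lemma 1].

**Theorem 2 (Matching upper bound).** *Let Assumptions 1 and 2 hold and $V>0$. Run Algorithm 1 with $g_n(z)=(z-2U)_+/V$ and $b=3U+VH/U$. It is feasible for P1, and for every $T\ge2$ and $\epsilon\in(0,1)$,*
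$$\frac1T\sum_{t<T}\mathbb Ec^t\le J^*+\frac C{2V},$$
$$\mathbb P\Big(\hat Z_n^T\le\sigma_n\log\log\frac T\epsilon+\frac{VH}U+6U\ \text{ for all }n\Big)\ge1-\epsilon .$$

*Proof.* These choices are admissible. Moreover $D\le J^*$, $\kappa_n\le1/V$ and $\sum_n\bar s_n\le C$. Hence (6) holds with $\delta=C/(2V)$. ∎

By Corollary 1, the coefficient $\sigma_n$ is optimal for every device simultaneously. We next ask how the gap depends on the additive term.

**Assumption 3 (Nondegeneracy).** There is $\mu^*\ge0$ with nonempty support $\mathcal B$ such that:

1. At $\mu^*$, the minimizer in (5) is almost surely unique. Under it, $\mathbb EX_n=0$ for $n\in\mathcal B$ and $\mathbb EX_n<0$ otherwise.
2. For $y$ supported on $\mathcal B$, we have $D(\mu^*+y)=D(\mu^*)-\frac12y^\top Ay+o(\|y\|^2)$, where $A$ is positive definite.

The first condition gives $D(\mu^*)=J^*$. Let $v_n=\bar s_n(\mu^*)$, which is positive because $q_n<1$. Let $\chi_-$ and $\chi_+$ be the extreme eigenvalues of $(A_{mn}/\sqrt{A_{mm}A_{nn}})_{m,n\in\mathcal B}$. Finally, let $\delta(r)$ be the infimum of $J-J^*$ over schedulers with offset at most $r$.

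**Theorem 3 (Cost–battery trade-off).** *Under Assumptions 1–3, with $\Xi=\frac{\pi^2}2\sum_{n\in\mathcal B}v_n^2/A_{nn}$,*
$$\frac\Xi{\chi_+}\le\liminf_{r\to\infty}r^2\delta(r)\le\limsup_{r\to\infty}r^2\delta(r)\le\frac\Xi{\chi_-}.$$
*If $A$ is diagonal, for example when one budget binds, then $r^2\delta(r)\to\Xi$.*

*Proof.* See Appendix D. The scheduler used there depends on the channel law. ∎

The last result shows that the iterated logarithm needs both clipping and sustainable budgets. A scheduler is *stationary* if it applies one fixed randomized rule to $h^t$.

**Theorem 4 (Other regimes).** *Suppose that the gains are independent across devices, and that some stationary scheduler has finite cost and $\mathbb EX_n<0$ for all $n$. Fix $\delta>0$.*

*(a) Let the gains be bounded away from zero, and let $\Lambda<1$.*
- *Every scheduler has $\max_n\hat Z_n^T=\Omega(\log T)$ with probability tending to one.*
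- *Some feasible scheduler with $J\le J^*+\delta$ has $\max_n\hat Z_n^T=O(\log T)$ with probability tending to one.*

*(b) Let $\mathbb P(h_n\le x)=\Theta(x^m)$ as $x\to0$ for all $n$, where $m\ge1$.*
- *For every scheduler with $J<\infty$ and every $\alpha\in(0,1)$, there is $c'>0$ with $\mathbb P(\hat Z_n^T\le c'T^{1/(2m)})<\alpha$ for all $n$ and all large $T$.*
- *For every $\gamma>1/(2m)$, some feasible scheduler with $J\le J^*+\delta$ has $\max_n\hat Z_n^T\le T^\gamma$ with probability tending to one.*

*Proof.* See Appendix E. ∎

Rayleigh fading has $m=1$. Without clipping, no finite-cost scheduler improves on $\sqrt T$. We do not settle the boundary case $\Lambda=1$.

## VII. Examples

### A. Comparing to LROA

Take $N=2$, $K=1$ and $w_1=w_2=1/2$, with static channels, fixed $f,p$ and equal round times. Both devices use one unit of energy per participation, and the budgets are $1/4$ and $1$. With $q=q_1$, the cost is a constant plus $\frac\lambda4\big(q^{-1}+(1-q)^{-1}\big)$, so $c''\ge8\lambda$.

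Assumptions 1–3 hold with
$$\sigma_1=3/4,\qquad \mathcal B=\{1\},\qquad v_1=3/16,\qquad A_{11}=1/c''(1/4).$$
Hence $\Xi=7\pi^2\lambda/12$. At gap $\delta$, the least long-run capacity for device 1, in the sense of offsets, is
$$\tfrac34\log\log T+(1+o(1))\,\pi\sqrt{7\lambda/(12\delta)}\qquad(\delta\to0).$$

Now run LROA with exact minimization and $V\ge1/(8\lambda)$. Then $Q_2^t=0$ and $Q_1^{t+1}=(Q_1^t+q(Q_1^t/V)-1/4)_+$, where $q(\mu)$ minimizes $c(q)+\mu q$. Since $-1/(8\lambda)\le q'\le0$, this update is monotone with fixed point $V\mu_1^*$. Thus $Q_1^t\le V\mu_1^*$, and the probabilities $q^t\ge1/4$ are deterministic.

It follows that $Z_1^T$ stochastically dominates $\mathrm{Bin}(T,1/4)-T/4$. For large $T$ it exceeds $\sqrt T/10$ with probability above $1/3$, although the virtual queue stays bounded.

### B. The CIFAR-10 Configuration of [1]

In that configuration, the cheapest upload at the clipped gain $0.01$ costs about 496 J. The cheapest local computation costs $0.6$ J per sample, or 250 J for an average device. With 120 budgets of 15 J, convexity gives
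$$\Lambda\ge120\cdot15/746>2.4.$$
Assumptions 1 and 2 therefore hold. Our constant $H$ is large and unoptimized, so we claim no numerical saving at the horizons simulated in [1].

## Appendix A: Proof of Theorem 1

We drop the subscript $n$.

### A. A Recursion Between Levels

Fix $0\le x_0<x_1<\cdots$ tending to infinity, and put
$$\rho_j=\mathbb P\big(\underline{\mathcal E}(h)-\bar{\mathcal E}\ge x_{j+1}-x_j\big).$$
Round $t$ has *level $j$* if $t<\tau$ and $x_j\le Z^t<x_{j+1}$. The next lemma does not use Assumption 1.

**Lemma 3.** *If the risk is at most $Mw^2T$ with $M\ge1$, there is an update process under which the expected numbers $\nu_j$ of rounds of level $j$ satisfy*
$$\rho_j^2\nu_j^2\le2^{j+7}MT\Big(3+\sum_{i>j}\nu_i\Big)\qquad\text{for all } j\ge0.\tag{7}$$

*Proof.* Call a round of level $j$ *marked* if $\underline{\mathcal E}(h^t)-\bar{\mathcal E}\ge x_{j+1}-x_j$. Let $Y_j$ count these rounds, and let $W_j$ count those in which the device is selected.

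Draw $\vartheta_0,\vartheta_1,\dots$ independently and uniformly from $[0,1]$. In a marked round of level $j$, let the device's update be a fresh Bernoulli$(\vartheta_j)$ bit times a fixed unit vector. All other updates are zero. We identify $S$ with its coordinate along that vector.

Let $\mathcal F$ be the server's transcript, including its randomness. It determines all marks. Its likelihood depends on $\vartheta$ only through the received bits. Given $\mathcal F$, the $\vartheta_j$ are therefore independent Beta variables whose two parameters sum to $W_j+2$. For such variables,
$$\operatorname{Var}(\vartheta_j\mid\mathcal F)=\frac{\mathbb E[\vartheta_j(1-\vartheta_j)\mid\mathcal F]}{W_j+2}.$$

Up to an $\mathcal F$-measurable term, $\mathbb E[S\mid\vartheta,\mathcal F]$ equals $w\sum_j(Y_j-W_j)\vartheta_j$. The law of total variance gives
$$MT\ge w^{-2}\,\mathbb E\operatorname{Var}(S\mid\mathcal F)\ge\sum_j\mathbb E\,\frac{\vartheta_j(1-\vartheta_j)(Y_j-W_j)^2}{W_j+2}.$$

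Let $\mathcal G$ be the event that $2^{-j-3}\le\vartheta_j\le1-2^{-j-3}$ for all $j$. Then $\mathbb P(\mathcal G)\ge1/2$, and $\vartheta_j(1-\vartheta_j)\ge2^{-j-4}$ on $\mathcal G$. Our update process draws $\vartheta$ conditionally on $\mathcal G$. Writing $\mathbb E'$ for its expectation, we have
$$\mathbb E'\frac{(Y_j-W_j)^2}{W_j+2}\le2^{j+5}MT .$$

Cauchy–Schwarz gives $(\mathbb E'Y_j-\mathbb E'W_j)^2\le2^{j+5}MT(\mathbb E'W_j+2)$. Since also $(\mathbb E'W_j)^2\le T\,\mathbb E'W_j$,
$$(\mathbb E'Y_j)^2\le2^{j+7}MT(\mathbb E'W_j+2).$$

The channel $h^t$ is independent of $\vartheta$ and the past, so $\mathbb E'Y_j=\rho_j\nu_j$. A selection counted by $W_j$ gives $Z^{t+1}\ge x_{j+1}$. Round $t+1$ then has a higher level, unless $t+1=\tau$. Thus $\mathbb E'W_j\le1+\sum_{i>j}\nu_i$, which proves (7). ∎

### B. Proof of Theorem 1

Take $x_0=x$ and $x_{j+1}=x_j+(1-2^{-j-1})\sigma$. Then $x_j\ge x+(j-1)\sigma$ and $\rho_j\ge\rho^{j+1}$. By (7),
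$$\nu_j^2\le\tfrac18\Gamma^{j+1}T\Big(3+\sum_{i>j}\nu_i\Big).$$

Let $d_j=\Gamma^{-(3\cdot2^j-j-2)}$. Then
$$d_j^2=\Gamma^{j+1}d_{j+1},\qquad \sum_{i\ge j}d_i\le2d_j,\qquad 2d_0<\alpha.$$
Since $\sum_j\nu_j\ge\alpha T$, some $j$ has $\nu_j>Td_j$. Only finitely many levels are occupied, so take the largest such $j$. For it,
$$8Td_{j+1}<3+2Td_{j+1}.$$

Hence $T<1/d_{j+1}\le\Gamma^{6\cdot2^j}$, and so $j>\log\log T-\log\log\Gamma-3$. Level $j$ is occupied before $\tau$ with positive probability, so $R\ge x_j$. This is (3).

For the last claim, note that $\hat Z^T\le R$ implies $\tau=T$. ∎

## Appendix B: Proof of Lemma 1

At most $(k+1)L$ rounds are played while the miss counter equals $k$. Each is a miss with conditional probability at most $KN\eta_k$. The counter therefore advances with conditional probability at most $2^{-1-2^k}$. Multiplying these bounds proves part 1, and shows that the phase ends almost surely.

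In these rounds every $q_n$ is at least $\eta_k$, so each costs at most $(\bar{\mathcal T}+\lambda)/\eta_k$. The expected total cost is at most
$$\sum_{k\ge0}2^{1-k-2^k}(k+1)L\,\frac{\bar{\mathcal T}+\lambda}{\eta_k}=4KNL^2(\bar{\mathcal T}+\lambda)\sum_{k\ge0}\frac{(k+1)^2}{2^k}=H.$$
This proves part 2.

For part 3, any $\ell$ consecutive terms of the Tijdeman sequence contain $n$ at most $\ell\xi_n+2$ times. A miss has $X_n\le\sigma_n\le U$. A time window with $\ell$ steps and $j$ misses therefore has
$$\sum X_n\le(\ell\xi_n+2)\mathcal E_n^*-\ell\bar{\mathcal E}_n+j\sigma_n\le2U-\frac{3U\ell}L+j\sigma_n.\tag{8}$$

Unrolling the recursion for $Z_n$ shows that it is the maximum of two quantities. One is $z_n$ plus the sum of $X_n$ since the phase began. The other is the largest sum over a possibly empty window ending at the current time. Hence (8) gives $Z_n\le z_n+2U+k\sigma_n$.

The whole phase has $(k+1)L$ steps and $k$ misses, so its sum is at most $-U$. Now consider a final window with $j\ge1$ misses. At its first miss the counter was $k-j$, so fewer than $(k-j+1)L$ steps had been made. The window thus contains at least $jL$ steps, and its sum is at most $2U$ by (8). The same bound holds when $j=0$. This proves the bound at the end of the phase. ∎

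## Appendix C: Proof of Lemma 2

By Lemma 1 and induction, each phase starts with all deficits at most $b+U$ and ends with all deficits at most $b$.

Let $\Phi(z)=\sum_n\int_0^{z_n}g_n$. Each summand is nondecreasing and vanishes on $(-\infty,2U]$. No summand increases over a complete phase. The summand of a device that started above $b$ drops by at least $U\cdot H/U=H$. Thus the expected cost of a phase, plus the change in $\Phi$, is at most zero.

In a regular round with $Z^t=z$, we have $\Phi(Z^{t+1})=\Phi(z+X^t)$ and $|X_n^t|\le U$. Taylor's inequality and (6) give
$$\mathbb E\big[c^t+\Phi(Z^{t+1})-\Phi(Z^t)\mid\text{past}\big]\le J^*+\delta .$$

Sum over the regular rounds before $T$ and the complete phases that start before $T$. Costs and $\Phi$ are nonnegative, and $\Phi(0)=0$. Hence $\sum_{t<T}\mathbb Ec^t\le T(J^*+\delta)$.

Deficits in a phase with $k$ misses are at most $b+3U+k\sigma_n$. For $k\ge1$, some phase starting before $T$ has at least $k$ misses with probability at most $T2^{-2^k}$. Taking $k=\lceil\log\log(T/\epsilon)\rceil$ proves the bound on $\hat Z_n^T$.

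Similarly, a phase starts at time $t\ge2$ and has more than $1+\log\log t$ misses with probability at most $t^{-2}$. Borel–Cantelli gives offset at most $b+3U+\max_n\sigma_n\le b+4U$. ∎

## Appendix D: Proof of Theorem 3

### A. Continuity of the Minimizer

**Lemma 4.** *Let $a_{y,y'}(h)$ minimize $c+(\mu^*+y)\cdot e+y'\cdot s$. As $(y,y')\to0$, the means of $e_n$ and $s_n$ under $a_{y,y'}$ converge to their values under $a_{0,0}$.*

*Proof.* For fixed $h$, the functions $e$ and $s$ are bounded and continuous in $a$, and $c$ is continuous with compact sublevel sets. Every limit point of minimizers therefore minimizes the unperturbed problem, whose minimizer is almost surely unique. Apply dominated convergence. ∎

Fix $\epsilon\in(0,1)$. The asymptotic notation below refers to $r\to\infty$ and is uniform over schedulers and states.

### B. Lower Bound

It suffices to consider a scheduler with offset at most $r$ and $J\le J^*+1$. Put $x=(1+\epsilon)r$. We first show that, for large $r$,
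$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(Z_n^t\ge x)\le\frac1r.\tag{9}$$

If $\sigma_n=0$, this follows directly from the offset bound. Otherwise take $R=r+1+\sigma_n\log\log T$. The offset bound gives $\mathbb P(\tau<T)\to0$.

By (4), for large $T$ the risk is at most $Mw_n^2T$, with $M$ depending only on the instance. If the occupation hypothesis of Theorem 1 held with $\alpha=1/r$, then (3) would give $\epsilon r\le O(\log\log r)$. This is false for large $r$, and (9) follows.

Set $\omega=\pi/((1+2\epsilon)r)$. For $n\in\mathcal B$, let $\beta_n=v_n/(\chi_+A_{nn})$ and
$$\psi_n(z)=\beta_n\omega\tan\big(\omega(z-x/2)\big)\qquad\text{on }[-U,x+U].$$
Extend $\psi_n$ by constants outside this interval, and put $\psi_n=0$ for $n\notin\mathcal B$.

On the interval, the argument of the tangent stays bounded away from $\pm\pi/2$. So $\psi_n$, $\psi_n'$ and $\psi_n''$ are $O(r^{-1})$, $O(r^{-2})$ and $O(r^{-3})$, respectively. Also $\psi_n'=\beta_n\omega^2+\psi_n^2/\beta_n$.

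For large $r$, the function $\Phi(z)=\sum_n\int_0^{z_n}(\mu_n^*+\psi_n)$ is convex and nondecreasing. In particular, $\Phi(Z^{t+1})\ge\Phi(Z^t+X^t)$. Given the past with $Z^t=z$, let $\Delta$ be the conditional mean of $c^t+\Phi(Z^{t+1})-\Phi(Z^t)$. Convexity always gives
$$\Delta\ge D(\mu^*+\psi(z))\ge J^*-O(r^{-2}).$$

If $z_n<x$ for all $n\in\mathcal B$, then Taylor's theorem and Lemma 4 give more:
$$\begin{aligned}\Delta&\ge\mathbb E\min_a\Big[c+(\mu^*+\psi)\cdot e+\tfrac12\sum_{n\in\mathcal B}\psi_n's_n\Big]-O(r^{-3})\\&\ge D(\mu^*+\psi)+\tfrac12\sum_{n\in\mathcal B}v_n\psi_n'-o(r^{-2})\\&\ge J^*+\tfrac12\sum_{n\in\mathcal B}\Big[-\chi_+A_{nn}\psi_n^2+v_n\beta_n\omega^2+\frac{v_n\psi_n^2}{\beta_n}\Big]-o(r^{-2})\\&=J^*+\frac{\Xi}{\chi_+(1+2\epsilon)^2r^2}-o(r^{-2}).\end{aligned}$$

Average over $t<T$. By (9), the remaining rounds have asymptotic frequency at most $N/r$. Also $\mathbb E\Phi(Z^T)/T\to0$, since $\Phi$ is Lipschitz. Hence $J$ satisfies the last displayed lower bound. Let $r\to\infty$ and then $\epsilon\to0$.

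### C. Upper Bound

Put $\gamma_n=(1-\epsilon)\chi_-A_{nn}/2$ for $n\in\mathcal B$, and $\gamma_n=1/\epsilon$ otherwise. There is $\zeta>0$ such that, whenever $\mu=\mu^*+y\ge0$ and $\|y\|_\infty\le\zeta$,
$$D(\mu)\le J^*-\sum_n\gamma_ny_n^2,\qquad\bar s_n(\mu)\le(1+\epsilon)v_n.\tag{10}$$

The second inequality follows from Lemma 4. For the first, let $y_{\mathcal B}$ be the restriction of $y$ to $\mathcal B$. Use the minimizer at $\mu^*+y_{\mathcal B}$ as a candidate at $\mu$. By Lemma 4 and strict slack outside $\mathcal B$, for some $c_1>0$,
$$D(\mu)\le D(\mu^*+y_{\mathcal B})-c_1\sum_{n\notin\mathcal B}y_n .$$
Now apply Assumption 3 and take $\zeta\le c_1\epsilon$ small enough.

By concavity, $D(\mu)\le J^*-c_2$ whenever $\mu\ge0$ and $\|y\|_\infty\ge\zeta$, where $c_2=\zeta^2\min_n\gamma_n$.

Set $\beta_n=(1+\epsilon)^2v_n/(2\gamma_n)$ and $\omega=\pi/((1-\epsilon)r)$. Choose $c_3>0$ with $c_3\le2c_2/(NU^2)$ and $\exp(2U\sqrt{c_3/\beta_n})\le1+\epsilon$ for all $n$. Define $\psi_n$, $g_n$ and $b$ by
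$$\psi_n'=\min\{c_3,\ \beta_n\omega^2+\psi_n^2/\beta_n\},\qquad\psi_n(r/2)=0,\qquad g_n=(\mu_n^*+\psi_n)_+,\qquad b=r-4U.$$

The function $\psi_n$ equals $\beta_n\omega\tan(\omega(z-r/2))$ until its slope reaches $c_3$, and is linear beyond. Both switches occur between the poles $\epsilon r/2$ and $r-\epsilon r/2$. Thus $\psi_n(2U)\to-\infty$ and $\psi_n(b-U)\to\infty$, so $b,g$ are admissible for large $r$.

On the tangent part, $|(\ln\psi_n')'|=2|\psi_n|/\beta_n\le2\sqrt{c_3/\beta_n}$. On the linear parts this derivative is zero. Hence $\psi_n'$ changes by a factor of at most $1+\epsilon$ over distance $U$.

Fix $z$ and let $y=g(z)-\mu^*$. Let $z_n'$ be the larger of $z_n$ and the zero of $\mu_n^*+\psi_n$. Then $y_n=\psi_n(z_n')$. Moreover, the part of $[z_n-U,z_n+U]$ where $g_n$ varies lies within distance $U$ of $z_n'$. Therefore
$$\kappa_n(z_n)\le\min\big\{c_3,\ (1+\epsilon)(\beta_n\omega^2+y_n^2/\beta_n)\big\}.$$

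If $\|y\|_\infty>\zeta$, the left side of (6) is at most $J^*-c_2+Nc_3U^2/2\le J^*$. Otherwise (10) applies, the terms in $y_n^2$ cancel, and the left side is at most
$$J^*+\frac{(1+\epsilon)^4\omega^2}4\sum_n\frac{v_n^2}{\gamma_n}.$$

Lemma 2 gives this cost with offset at most $r$. Let $r\to\infty$ and then $\epsilon\to0$. The devices outside $\mathcal B$ contribute $O(\epsilon)$ to $r^2\delta(r)$, and the rest converges to $\Xi/\chi_-$. ∎

## Appendix E: Proof of Theorem 4

### A. Lower Bounds

For (a), choose $\theta_n\in(0,\mathcal E_n^*)$ with $\sum_n\bar{\mathcal E}_n/\theta_n<1$. By independence, a round has $\underline{\mathcal E}_n(h^t)\ge\theta_n$ for all $n$ with probability at least some $\rho'\in(0,1)$. At least one device is selected in such a round. Hence $\sum_nZ_n/\theta_n$ increases by at least $1-\sum_n\bar{\mathcal E}_n/\theta_n$.

Split the horizon into blocks of length $\lfloor\ln T/(2\ln(1/\rho'))\rfloor$. Each block consists entirely of such rounds with probability at least $T^{-1/2}$, independently of the others. Some block does so with probability tending to one.

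For (b), suppose that $\mathbb P(\hat Z_n^T\le R)\ge\alpha$. Apply (4) and Lemma 3 with $x_j=j(R+1)$. Only level 0 is occupied, and $\nu_0\ge\alpha T$. Thus
$$\rho_0^2\alpha^2T\le384M.$$
By (2), $\underline{\mathcal E}_n\ge k_3N_0\ln2/h_n$, so $\rho_0=\Omega((R+1)^{-m})$. Therefore $R+1=\Omega(T^{1/(2m)})$.

### B. Upper Bounds

There is a stationary scheduler with cost below $J^*+\delta$ and $\mathbb EX_n<0$ for all $n$. To obtain one, take a nearly optimal feasible scheduler and a large $T_0$. In each round, choose $t<T_0$ uniformly, simulate an independent history of length $t$, and apply its round-$t$ rule to the current channel. This has nearly optimal cost and arbitrarily small budget violations. Mix it with a small share of the strictly feasible scheduler.

Under a stationary scheduler the increments $X=X_n^t$ are i.i.d., bounded below, and here have negative mean. Let $Y=\min\{X,y\}$. Since $\exp(u)\le1+u+u^2$ for $u\le1$,
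$$\mathbb E\exp(Y/y)\le1+y^{-1}\big(\mathbb EX+\mathbb EY^2/y\big).$$
Dominated convergence gives $\mathbb EY^2/y\to0$, so the right side is at most one for large $y$. The maximal inequality for nonnegative supermartingales and a union bound over starting times give
$$\mathbb P(\hat Z_n^T>2y\ln T)\le1/T+T\,\mathbb P(X>y).\tag{11}$$

In case (a), $X$ is bounded, so a constant $y$ finishes the proof.

In case (b), choose $k\in(\max\{1,1/\gamma\},2m)$ and $\theta\in(\max\{0,k-m\},m)$. Modify the scheduler on the event $\min_nh_n<h_0$. On that event, set $q_n=\min\{h_n,1\}^\theta/N$ for every device except one with the largest gain, which receives the remaining probability.

By (2), $\mathcal T_n$ and $\mathcal E_n$ are $O(1+1/h_n)$. The following variables are integrable:

- $h_n^{-\theta}$, because $\theta<m$;
- $\min\{h_n,1\}^\theta(1+1/h_n)^k$, because $k-\theta<m$;
- $(1+1/\max_nh_n)^k$, because $k<2m\le Nm$.

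The modified rule therefore has integrable cost and $\mathbb EX_+^k<\infty$. The cost and energy that it adds vanish as $h_0\to0$. For small $h_0$ it still has $J\le J^*+\delta$ and $\mathbb EX_n<0$ for all $n$.

Finally, apply (11) with $y=T^{\gamma'}$, where $1/k<\gamma'<\gamma$. Markov's inequality gives $T\,\mathbb P(X>y)\to0$, and $2y\ln T\le T^\gamma$ for large $T$. ∎
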